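# The Price of the Density Ratio in Influence Function Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a poor proposal distribution cost when influence is learned from random basis functions? The guarantees of Du, Liang, Balcan and Song (2014) use about $C^2$ basis functions, where $C$ bounds the ratio between the true reachability distribution and the proposal. We determine the optimal power of $C$, up to polynomial factors in the instance size, for worst-case source distributions and every fixed normalized root-mean-square error $\epsilon<1/2$.

If the basis functions are chosen from the proposal alone and combined convexly, the exponent is $1$ for general proposals and exactly $(1-2\epsilon)/(1-\epsilon)$ for factorized ones. If they may depend on the data in any way, but the output must be a coverage function, then the running-time exponent for general proposals equals that of circuit satisfiability. This is $1$ under the randomized Strong Exponential Time Hypothesis. Under that hypothesis, such a learner cannot save any power of $C$ and still improve on the error $1/2$ guaranteed by a constant prediction. The lower bound holds for independent cascade and linear threshold networks observed at the end of a finite time window, even with source sets of bounded size and exact influence values.

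## 1. Introduction

The influence of a set of nodes is the expected size of the cascade that it starts. Du et al. (2014) proposed to learn this function without identifying a diffusion model. Their algorithm, INFLULEARNER, draws basis functions from a proposal distribution $q$ and fits a convex combination of them. Its output is a coverage function, as is the true influence.

The guarantees depend on a number $C$ such that $p\le Cq$, where $p$ is the distribution of the set of nodes that reach a given target. They use $\tilde O(C^2/\epsilon^2)$ basis functions, and the resulting time bound grows as $C^4$. He et al. (2016) made the number of cascades logarithmic in $C$, but kept the quadratic number of basis functions. Since $C$ can be exponential in the number $d$ of nodes, this dependence decides whether the method is efficient.

There are two natural hopes for improvement. The proposal used in practice is a product distribution, and a sharper analysis might exploit this. Alternatively, as Du et al. suggest in their Section 5.3, one might first fit a diffusion model and draw basis functions from it. We determine how much either approach can gain in the worst case. Errors below are fixed constants, normalized so that a constant prediction has error at most $1/2$.

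**Exact approximation exponent.** For factorized proposals, convex approximation needs and can be achieved with $C^{(1-2\epsilon)/(1-\epsilon)}$ data-independent basis functions, up to arbitrarily small powers of $C$ and polynomial factors in $d$. For general proposals the exponent is $1$. These statements are unconditional (Theorem 3).

**Optimal hardness.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that outputs a coverage function guarantees an error $\epsilon<1/2$. Nor can it be within a fixed factor of the truth on a fixed positive fraction of source sets. This holds for three standard models with a finite window, without any misspecification (Theorem 6 and Corollary 7).

**Exact time exponent.** For such learners and general proposals, the best exponent of $C$ in the running time is the same for all $\epsilon\in(0,1/2)$. It equals the exponent of circuit satisfiability (Theorem 8).

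**The role of the representation.** For source sets of bounded size, an accurate monotone submodular hypothesis can be found in polynomial time (Proposition 9). The hardness therefore comes from requiring a coverage function.

## 2. Diffusion Models and Coverage Learners

Let $V$ be a set of $d\ge2$ nodes. The basis function of $r\subseteq V$ is $\phi_r(S)=\mathbb I\{S\cap r\ne\emptyset\}$. A *coverage function* is a combination $\sum_r w_r\phi_r$ with all $w_r\ge0$. For a distribution $p$ on subsets of $V$, write $f_p=\mathbb E_{r\sim p}\phi_r$.

A diffusion model is a joint distribution of sets $(r_j)_{j\in V}$, where $r_j$ consists of the nodes that reach $j$. Let $p_j$ be the law of $r_j$. A cascade is a pair $(S,I)$, where the nonempty source set $S$ is drawn from a distribution $\mu$, independently of the $r_j$, and $I=\{j:S\cap r_j\neq\emptyset\}$. The normalized influence is

$$f(S)=\frac1d\,\mathbb E\big[\,|I|\ \big|\ S\big]=\frac1d\sum_{j}f_{p_j}(S).$$

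The *error* of $h$ is $\|h-f\|_\mu=(\mathbb E_\mu(h-f)^2)^{1/2}$. The constant prediction $\frac12\phi_V$ always has error at most $1/2$.

We use three models, each observed at the end of a window $T$ (Kempe et al., 2003; Du et al., 2014).

**Discrete-time independent cascade (DIC).** Edges are live independently, with given probabilities. A node reaches $j$ if it has a live path to $j$ with at most $T$ edges.

**Linear threshold (LT).** Each node independently selects at most one live incoming edge, with probabilities given by the edge weights. Reachability is defined as for DIC.

**Continuous-time independent cascade (CIC).** Edges have independent random lengths. A node reaches $j$ if its distance to $j$ is at most $T$.

A *coverage learner* receives independent cascades, an integer $C$, and circuits of total size $L$ that sample proposals $q_j$ with $p_j\le Cq_j$. It outputs a coverage function as a list of sets and nonnegative rational weights. The sets need not come from the proposals, and the weights need not sum to one. Uniform proposals with $C=2^d$ are always valid, so the definition includes learners that have no side information.

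INFLULEARNER is a coverage learner, since its additive offset is a multiple of $\phi_V$. So is any two-stage method whose fitted model can be simulated efficiently: averaging a constant number of simulations adds an arbitrarily small error.

The closest hardness result is due to Bhaskar & Kumar (2019). They show that exact extension of a table to a coverage function is NP-complete, and deduce that exact proper learning is hard. They also give an additive hardness bound that is sublinear in the sum of the table's values. We obtain the largest possible constant error, and every constant factor.

Feldman & Kothari (2014) reduce learning disjoint DNF to learning coverage functions at inverse-polynomial error. Ullman & Vadhan (2020) use PCPs to show that private synthetic data preserving marginals is hard to generate. Optimal hardness is known for *agnostic* learning of conjunctions by conjunctions or halfspaces (Feldman et al., 2009; 2012). In those results some labels disagree with the target, whereas our cascades must follow the target model exactly.

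## 3. Optimal Random Basis Function Approximation

We first consider the setting of Lemma 1 of Du et al. A *feature rule* receives $(d,q,C)$ and returns a random list of subsets of $V$. It is *$\epsilon$-accurate* if, for every $p\le Cq$ and every $\mu$, with probability at least $2/3$ some convex combination $h$ of the listed basis functions satisfies $\|h-f_p\|_\mu\le\epsilon$.

Let $\alpha(\epsilon)$ be the infimum of the $a\ge0$ for which some $\epsilon$-accurate rule lists at most $C^ad^b$ sets. The constant $b$ may depend on $a$ and $\epsilon$. Define $\alpha_\times(\epsilon)$ in the same way, with $q$ restricted to product distributions.

Standard rejection sampling gives $\alpha(\epsilon)\le1$. To do better for a product distribution, we *thin* it. If $q$ includes node $s$ with probability $q_s$, put

$$q'_s=(1-1/d)\,q_s+1/(2d),$$

and let $q^\tau$ include each $s$ independently with probability $\tau q'_s$.

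**Lemma 1.** *Let $q$ be a product distribution, $p\le Cq$, $\tau\in(0,1)$ and $\eta\in(0,1/2)$. Put $C'=(4C)^{\tau+\eta}(2e^2d)^{1/(16\eta^2)}$. There is a distribution $\tilde p\le 2C'q^\tau$ such that, for all $S$,*

$$\tau f_p(S)-\eta\le f_{\tilde p}(S)\le f_p(S)+\eta .$$

Keeping a fraction $\tau$ of the coordinates thus costs only about that fraction of $\log C$. For relative entropy, this is a form of Shearer's inequality (Chung et al., 1986). We need a bound that holds with high probability, after which we truncate the likelihood ratio as in Chatterjee & Diaconis (2018).

The next lemma shows that every accurate list must contain a large part of the target set.

**Lemma 2.** *Let $\emptyset\ne r\subsetneq V$ and $\tau\in(0,1)$. There is a source distribution $\mu_r$ with the following property. If every listed subset of $r$ has size at most $\tau|r|$, then every convex combination $h$ of listed basis functions has $\|h-\phi_r\|_{\mu_r}\ge(1-\tau)/(2-\tau)$.*

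The two lemmas give matching bounds.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$,*

$$\alpha(\epsilon)=1\qquad\text{and}\qquad\alpha_\times(\epsilon)=\frac{1-2\epsilon}{1-\epsilon}.$$

The upper bound for $\alpha_\times$ uses independent draws from $q^\tau$ together with the single set $V$. The proofs are in Appendix A.

## 4. Hardness of Fitting Coverage Functions

Theorem 3 does not restrict basis functions chosen from the data. To handle these, we construct several source distributions from a circuit. If the circuit is satisfiable, some network has a prescribed influence level on each distribution. If it is not, every coverage function takes nearly the same distribution of values on all of them.

### 4.1. Source distributions

A *Label Cover* instance is a bipartite multigraph on $U\cup W$, with alphabets $A,B$ and a map $\pi_e:A\to B$ for each edge. A labeling $\chi$ satisfies $e=(u,w)$ if $\pi_e(\chi(u))=\chi(w)$. The *value* is the largest fraction of edges that one labeling satisfies. We use two published results. In both, $\rho>0$ is any constant and the alphabets depend only on $\rho$.

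- **(LC1)** A circuit $\Psi$ can be mapped in polynomial time to an instance whose value is at most $\rho$ if $\Psi$ is unsatisfiable. Each input $z$ can be mapped in polynomial time to a labeling $\chi_z$, which satisfies every edge if $\Psi(z)=1$. This is the PCP theorem (Arora et al., 1998) in its witness-preserving form (see Ullman & Vadhan, 2020), followed by parallel repetition (Raz, 1998).
- **(LC2)** A 3-CNF formula of size $N$ can be mapped in polynomial time to an instance of size $N^{1+o(1)}$. Its value is $1$ if the formula is satisfiable and at most $\rho$ otherwise (Moshkovitz & Raz, 2010).

Fix a finite set $\Theta\subset(0,1)$ of dyadic rationals, and put $\gamma=\prod_{\theta\in\Theta}\theta$. The construction has three further parameters: an integer $\ell$, a dyadic $\nu\in(0,1)$, and a power of two $Q$. A *$\theta$-pattern* consists of independent bits

$$E_b\sim\mathrm{Ber}(\theta),\qquad F_{i,b}\sim\mathrm{Ber}(\gamma/\theta),\qquad G_{i,a}\sim\mathrm{Ber}(\nu),$$

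for $i\in[\ell]$, $a\in A$ and $b\in B$. All these probabilities are dyadic. So for large $Q$ there is a list $\Omega_\theta$ of $Q$ patterns in which each pattern occurs with frequency exactly equal to its probability.

Let $X=[Q]\times U\times A$. The distribution $\mu_\theta$ generates $S\subseteq X$ as follows.

1. Choose $w\in W$ with probability proportional to its degree. Choose $\ell$ independent uniform edges at $w$, with endpoints $u_1,\dots,u_\ell$ and maps $\pi_1,\dots,\pi_\ell$.
2. Shuffle $\Omega_\theta$ uniformly, obtaining $\omega_1,\dots,\omega_Q$.
3. Say that $(t,i,a)$ *fires* if, in $\omega_t$, either $E_{\pi_i(a)}F_{i,\pi_i(a)}=1$ or $G_{i,a}=1$. Output $S=\{(t,u_i,a):(t,i,a)\text{ fires}\}$.

Thus $|S|\le Q\ell|A|$. A labeling $\chi$ defines $Q$ disjoint sets

$$R_t=\{(t,u,\chi(u)):u\in U\},\qquad t\in[Q].$$

**Lemma 4.** *For every $\Theta$ and $\delta\in(0,1)$ there are $\ell,\nu,\rho$ with the following property. For all alphabets and all sufficiently large $Q$, there are integers $N_\theta$, independent of the instance, such that $|N_\theta/Q-\theta|\le\delta$ and:*

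*(a) If $\chi$ satisfies every edge, then every $S$ in the support of $\mu_\theta$ meets exactly $N_\theta$ of the sets $R_t$.*

*(b) If the value is at most $\rho$, then for all $r\subseteq X$ and $\theta,\theta'\in\Theta$,*

$$\big|\Pr_{\mu_\theta}[S\cap r=\emptyset]-\Pr_{\mu_{\theta'}}[S\cap r=\emptyset]\big|\le\delta .$$

Matching marginals and adding noise are familiar from agnostic hardness proofs (Feldman et al., 2012). The additional step is the shuffle. It makes the count in (a) exact and independent of $\chi$, which lets us simulate cascades without knowing a solution.

Part (b) concerns single basis functions. It extends to coverage functions of any size and any total weight.

**Lemma 5.** *For every continuous $\psi:[0,\infty]\to\mathbb R$ and every $\xi>0$, there is $\delta>0$ with the following property. Let $\mu,\mu'$ be distributions on the subsets of any finite set. If their probabilities of missing each set $r$ differ by at most $\delta$, then $|\mathbb E_\mu\psi(h)-\mathbb E_{\mu'}\psi(h)|\le\xi$ for every coverage function $h$.*

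### 4.2. Diffusion networks

Given $\chi$, we build a network containing $X$, a clock node $o$, a hub $v$, and a large *audience* of nodes, each with one incoming edge from $v$. The source set is $S\cup\{o\}$ with $S\sim\mu_\theta$. The clock activates all intermediate nodes, which hides their states, but it is too slow to reach the audience. Edges have probability or weight $1$ unless stated otherwise.

**DIC, with $T=3$.** Add nodes $v_1,\dots,v_Q,o',o''$. Join every node of $R_t$ to $v_t$. Join each $v_t$ to $v$ with probability $\lambda/Q$, where $\lambda\le Q$ is a power of two. Add the path $o\to o'\to o''$, and join $o''$ to $v$ and to every $v_t$.

Suppose $S$ meets $N$ of the sets $R_t$. Every path from $o$ to the audience has at least four edges. So the cascade consists of $S\cup\{o,o',o'',v,v_1,\dots,v_Q\}$ and, with probability $1-(1-\lambda/Q)^N$, the whole audience.

**CIC, with $T=3.5$.** Use the same graph. Give an edge a uniform length in $[1,1.1]$ if it is live in the DIC model, and a uniform length in $[4,5]$ otherwise. Reachability has the same law as before.

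**LT, with $T=|U|+1$.** Arrange each $R_t$ in a directed path, and join its last node to $v$ with weight $1/Q$. Join $o$ to the first node of each path and to every node of $X$ outside the paths.

The clock reaches all of $X\cup\{v\}$ within the window, and misses the audience by one step. The audience is reached exactly when the path selected by $v$ meets $S$. So the cascade consists of $X\cup\{o,v\}$ and, with probability $N/Q$, the whole audience.

In all three cases the law of the cascade depends only on $S$ and $N$.

### 4.3. The lower bound

We state the result for a general loss. Let $\Lambda:[0,\infty]\times(0,1]\to[0,1]$ be continuous, and fix levels $y_1,\dots,y_J\in(0,1)$. The best constant prediction for these levels has loss

$$\Lambda^*=\min_{c\in[0,\infty]}\frac1J\sum_{i=1}^J\Lambda(c,y_i).$$

Let $s^*$ be the infimum of the $s\ge0$ for which satisfiability of circuits with $n$ inputs and size $N$ has a bounded-error algorithm running in time $2^{sn}N^{O(1)}$. Exhaustive search gives $s^*\le1$. The randomized Strong Exponential Time Hypothesis (SETH) implies $s^*=1$. The randomized Exponential Time Hypothesis (ETH) excludes time $2^{o(N)}$ for 3-CNF formulas with $N$ clauses (Impagliazzo & Paturi, 2001; Impagliazzo et al., 2001).

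**Theorem 6.** *Fix $\beta<\Lambda^*$ and one of the models DIC, CIC and LT, with the window used in Section 4.2. There is a constant $k$ with the following property. Suppose that, on all such networks and all distributions on source sets of size at most $k$, a coverage learner achieves $\mathbb E_\mu\Lambda(h(S),f(S))\le\beta$ with probability at least some positive constant.*

*(a) If it runs in time $C^\kappa(d+L)^{O(1)}$, then $\kappa\ge s^*$.*

*(b) If, given uniform proposals, it runs in time $d^{O(1)}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(c) If, given uniform proposals, it runs in time $O(2^{d^{1-c}})$ for some $c>0$, then randomized ETH is false.*

*These statements hold even if each cascade comes with the exact value $f(S)$.*

**Corollary 7.** *Conclusions (a)–(c) hold, in the same setting, for each of the following guarantees:*

1. *$\|h-f\|_\mu\le\epsilon$, for a fixed $\epsilon<1/2$;*
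2. *$\mathbb E_\mu|h-f|\le\epsilon$, for a fixed $\epsilon<1/2$;*
3. *$\Pr_\mu[f/\Gamma\le h\le\Gamma f]\ge\eta$, for fixed $\Gamma\ge1$ and $\eta>0$.*

The constant $1/2$ is optimal in the first two items. The proofs are in Appendix B.

## 5. Time Complexity of Coverage Learning

Let $\kappa(\epsilon)$ be the infimum of the $\kappa\ge0$ for which some coverage learner runs in time $C^\kappa(d+L)^{O(1)}$ and has error at most $\epsilon$ with probability at least $2/3$, for every diffusion model and source distribution.

**Theorem 8.** *For every $\epsilon\in(0,1/2)$, we have $\kappa(\epsilon)=s^*$. In particular $\kappa(\epsilon)\le1$, with equality under randomized SETH.*

The upper bound uses the iteration of Frank & Wolfe (1956). In each round, a fraction $\Omega(1/C)$ of the draws from some proposal are useful. Pairwise independent hashing reduces the search for one to a circuit with $\log_2C+O(1)$ inputs, a device also used by Paturi & Pudlák (2010).

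Theorems 3 and 8 describe different behavior. With a factorized proposal, accuracy improves gradually as the number of basis functions grows. With a general proposal, and under randomized SETH, no worst-case guarantee better than that of a constant is available until the running time is almost linear in $C$. At that point every fixed accuracy is available.

The restriction to coverage functions cannot be dropped from Theorem 6.

**Proposition 9.** *Fix $k$ and $\epsilon>0$. If source sets have size at most $k$, then for every diffusion model, a monotone submodular function with error at most $\epsilon$ can be learned with probability at least $2/3$ in time $d^{O(1)}$, without proposals.*

Both proofs are in Appendix C.

## 6. Conclusion

The quadratic dependence on $C$ in random basis function approximation can be lowered to a linear one, and for factorized proposals to the power $(1-2\epsilon)/(1-\epsilon)$. Neither exponent can be improved by a data-independent rule. For general proposals, a data-dependent coverage learner can save a power of $C$ exactly when circuit satisfiability admits an exponential saving over exhaustive search.

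We have not determined the time exponent of data-dependent learners with factorized proposals. There, Theorem 6(c) excludes only time $2^{(\log_2C)^{1-c}}$, under randomized ETH. Our hard instances also use specially constructed source distributions and a finite window. They make no claim about uniformly random sources, or about DIC and LT cascades run to completion.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

Bhaskar, U. and Kumar, G. The complexity of partial function extension for coverage functions. arXiv:1907.07230, 2019.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

Chung, F., Graham, R., Frankl, P., and Shearer, J. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.

Du, N., Liang, Y., Balcan, M.-F., and Song, L. Influence function learning in information diffusion networks. In *ICML*, 2014.

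Feldman, V. and Kothari, P. Learning coverage functions and private release of marginals. In *COLT*, 2014.

Feldman, V., Gopalan, P., Khot, S., and Ponnuswami, A. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.

Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.

Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

He, X., Xu, K., Kempe, D., and Liu, Y. Learning influence functions from incomplete observations. In *NIPS*, 2016.

Impagliazzo, R. and Paturi, R. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 2001.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

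Moshkovitz, D. and Raz, R. Two-query PCP with subconstant error. *J. ACM*, 2010.

Paturi, R. and Pudlák, P. On the complexity of circuit satisfiability. In *STOC*, 2010.

Pitt, L. and Valiant, L. Computational limitations on learning from examples. *J. ACM*, 1988.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

Ullman, J. and Vadhan, S. PCPs and the hardness of generating synthetic data. *J. Cryptology*, 2020.

## A. Proofs for Optimal Random Basis Function Approximation

We begin with the standard sampling bound.

**Lemma 10.** *Let $p\le Cq$ and $\eta\in(0,1)$. For each $\mu$, with probability at least $2/3$, some convex combination of $O(C/\eta^2)$ basis functions drawn independently from $q$ is within $\eta$ of $f_p$.*

*Proof.* Accept each draw $r$ with probability $p(r)/(Cq(r))$. The accepted draws are independent with law $p$. Put $n=\lceil2/\eta^2\rceil$. The expected number of draws needed for $n$ acceptances is $Cn$, so more than $6Cn$ are needed with probability at most $1/6$.

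The average of the first $n$ accepted basis functions has expected squared error at most $1/(4n)\le\eta^2/8$. Its error therefore exceeds $\eta$ with probability at most $1/8$. ∎

### A.1. Proof of Lemma 1

Identify sets with bit vectors, and let $q'$ be the product distribution with marginals $q'_s$. Under $q'$, each value of each bit has probability at least $1/(2d)$, and at least $1-1/d$ times its probability under $q$. Since $(1-1/d)^d\ge1/4$, we have $p\le4Cq'$.

Draw $x\sim p$ and define

$$Z_s=\ln\frac{p(x_s\mid x_{<s})}{q'(x_s)},\qquad D=2+\ln(2d).$$

Then $Z_s\le\ln(2d)$ and $\sum_sZ_s\le\ln(4C)$.

Every real $z$ satisfies

$$z^2\le(2+\max\{z,0\})(e^{-z}-1+z).$$

For $z\le0$ this follows from Taylor's formula. For $z\ge0$ it says that $(2+z)e^{-z}-2+z\ge0$. That expression vanishes at zero and has derivative $1-(1+z)e^{-z}\ge0$.

Since $\mathbb E[e^{-Z_s}\mid x_{<s}]\le1$, it follows that $\mathbb EZ_s^2\le D\,\mathbb EZ_s$. Hence

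$$\sum_s\mathbb EZ_s^2\le D\ln(4C).$$

Let $H\subseteq V$ contain each node with probability $\tau$, independently of the other nodes and of $x$. Put $Y=\sum_s(\mathbb I\{s\in H\}-\tau)Z_s$. Conditioning on $x$ shows that $\mathbb EY^2\le D\ln(4C)/4$. So with probability at least $1-\eta$,

$$\sum_{s\in H}Z_s\le\tau\ln(4C)+\sqrt{\frac{D\ln(4C)}{4\eta}}\le(\tau+\eta)\ln(4C)+\frac D{16\eta^2}=\ln C'.$$

Let $\mathcal G$ be the event $\sum_{s\in H}Z_s\le\ln C'$, and let $\tilde p$ be the law of $x\cap H$ given $\mathcal G$.

To bound $\tilde p$, consider the hybrid distribution

$$p_H(x)=\prod_{s\in H}q'(x_s)\prod_{s\notin H}p(x_s\mid x_{<s}),$$

with conditionals defined arbitrarily on prefixes of probability zero. Under $p_H$, the bits in $H$ are independent with marginals $q'_s$. So if $H$ is random and $x\sim p_H$, then $x\cap H$ has law $q^\tau$.

On the support of $p$ we have $p(x)=p_H(x)\exp(\sum_{s\in H}Z_s)$. Therefore, for every $r$,

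$$\Pr[\mathcal G,\ x\cap H=r]\le C'q^\tau(r).$$

As $\Pr[\mathcal G]\ge1/2$, this gives $\tilde p\le2C'q^\tau$.

Finally, if $x$ meets $S$, then $x\cap H$ meets $S$ with probability at least $\tau$. So the unconditional probability that $x\cap H$ meets $S$ lies in $[\tau f_p(S),f_p(S)]$. Conditioning on $\mathcal G$ changes it by at most $\eta$. ∎

### A.2. Proof of Lemma 2

Put $u=1-\tau$. Let $\mu_r$ choose $V\setminus r$ with probability $u/(1+u)$, and otherwise a uniform singleton from $r$.

Let $w$ be the total weight that $h$ gives to sets not contained in $r$. Then $h(V\setminus r)=w$, while $\phi_r(V\setminus r)=0$. On the singletons of $r$ we have $\phi_r=1$, while the mean of $h$ is at most $w+(1-w)\tau=1-u(1-w)$. Hence

$$\|h-\phi_r\|_{\mu_r}\ge\mathbb E_{\mu_r}|h-\phi_r|\ge\frac{uw+u(1-w)}{1+u}=\frac{1-\tau}{2-\tau}.\qquad∎$$

### A.3. Proof of Theorem 3

The function $c(\tau)=(1-\tau)/(2-\tau)$ is decreasing, and it equals $\epsilon$ at $\tau_0=(1-2\epsilon)/(1-\epsilon)$.

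**Upper bounds.** Lemma 10 gives $\alpha(\epsilon)\le1$. For a product proposal, take $\tau\in(\tau_0,1)$ and put $c=c(\tau)$. Take any $\eta>0$ with $c+2\eta\le\epsilon$. With $\tilde p$ from Lemma 1, let $g=c\phi_V+(1-c)f_{\tilde p}$. On nonempty sets,

$$g-f_p\le c+\eta,\qquad f_p-g\le\big(1-(1-c)\tau\big)f_p-c+\eta\le(1-c)(1-\tau)+\eta=c+\eta .$$

Apply Lemma 10 to $\tilde p\le2C'q^\tau$. The set $V$ and $O(C'/\eta^2)$ draws from $q^\tau$ then give error at most $c+2\eta\le\epsilon$. So $\alpha_\times(\epsilon)\le\tau+\eta$. Now let $\eta\to0$ and $\tau\to\tau_0$.

**Lower bounds.** Fix $\tau\in(0,\tau_0)$. Say that $r'$ *serves* $r$ if $r'\subseteq r$ and $|r'|>\tau|r|$. Suppose that $r$ is a nonempty proper subset of $V$ and $q(r)\ge1/C$. The point mass at $r$ is then an admissible $p$. By Lemma 2, an $\epsilon$-accurate rule lists a set serving $r$ with probability at least $2/3$.

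For product proposals, take $V=[n]\times[P]$ with $P\ge2$, all marginals equal to $1/P$, and $C=(eP)^n$. Each of the $P^n$ graphs of functions $[n]\to[P]$ has probability

$$P^{-n}(1-1/P)^{n(P-1)}\ge1/C.$$

One set serves at most $P^{(1-\tau)n}$ of these graphs. Counting the expected number of graphs served, a rule that lists at most $C^ad^b$ sets must satisfy

$$(eP)^{an}(nP)^b\ge\tfrac23P^{\tau n}.$$

If $a<\tau$, this fails when $(\tau-a)n>b$ and $P\to\infty$. Hence $\alpha_\times(\epsilon)\ge\tau$ for every $\tau<\tau_0$.

For general proposals, let $P\ge n/\tau$ be prime and $V=\mathbb F_P^2$. Let $q$ be uniform on the graphs of the $C=P^n$ polynomials of degree less than $n$. Each graph has $P$ points, and two graphs share fewer than $n$ points. So one set serves at most one graph, which forces $P^{an+2b}\ge\frac23P^n$. If $a<1$, this fails when $(1-a)n>2b$ and $P\to\infty$. ∎

## B. Proofs for Hardness of Fitting Coverage Functions

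### B.1. Proof of Lemma 4

Choose $\ell$, $\nu$, an integer $M$, and $\rho$, in this order, so that

$$(1-\gamma)^\ell\le\delta,\qquad\ell\nu\le\delta,\qquad(1-\nu)^M\le\frac\delta3,\qquad\rho=\frac{\delta}{3\ell^2M^2}.$$

Given the alphabets, let $Q\ge6M^2/\delta$ be a power of two large enough that all the lists $\Omega_\theta$ exist.

**Part (a).** Fix the edges chosen in step 1, and put $b=\chi(w)$. The set $S$ meets $R_t$ exactly when $\omega_t$ has $E_bF_{i,b}=1$ or $G_{i,\chi(u_i)}=1$ for some $i$. For a random $\theta$-pattern this event has probability

$$P_\theta=y+(1-y)\big(1-(1-\nu)^\ell\big),\qquad\text{where } y=\theta\big(1-(1-\gamma/\theta)^\ell\big).$$

This number depends on neither the edges nor $\chi$. Exactly $N_\theta=QP_\theta$ entries of $\Omega_\theta$ satisfy the event, whatever the shuffle. Since $\theta-\delta\le y\le\theta$ and $y\le P_\theta\le y+\delta$, we have $|P_\theta-\theta|\le\delta$.

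**Part (b).** Fix $r$. Step 1 does not depend on $\theta$, so we condition on its outcome. Call $(t,i,a)$ *relevant* if $(t,u_i,a)\in r$. Then $S$ misses $r$ exactly when no relevant triple fires. Say that $i\neq i'$ *collide* if there are relevant triples $(t,i,a)$ and $(t',i',a')$ with $\pi_i(a)=\pi_{i'}(a')$.

Compare sampling with and without replacement. The patterns in any $M$ or fewer fixed positions of the shuffle are within total variation distance $M^2/Q\le\delta/6$ of independent $\theta$-patterns. There are three cases.

*Case 1: there are at least $M$ relevant triples.* Select $M$ of them. With independent patterns, their bits $G_{i,a}$ are independent, and all vanish with probability at most $\delta/3$. So for every $\theta$, the conditional probability of missing $r$ is at most $\delta/2$.

*Case 2: there are fewer than $M$ relevant triples, and no collision.* Let $n_1$ be the number of relevant triples. Let $n_2$ be the number of distinct triples $(t,i,\pi_i(a))$ that they determine. Each pair $(t,b)$ occurs with at most one $i$. So with independent patterns, the corresponding products $E_bF_{i,b}$ are independent, each with mean $\gamma$.

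The probability of missing $r$ is then $(1-\nu)^{n_1}(1-\gamma)^{n_2}$, which does not depend on $\theta$. The true conditional probabilities for $\theta$ and $\theta'$ therefore differ by at most $\delta/3$.

*Case 3: there are fewer than $M$ relevant triples, and some pair collides.* We show that this case has probability at most $\delta/3$ over step 1. Define a *random label* of $u$ to be the last coordinate of a uniform element of $\{(t,a):(t,u,a)\in r\}$, or an arbitrary label if this set is empty. Give each $u\in U$ an independent random label. For each $w\in W$, choose a uniform edge at $w$ and project a fresh random label of its other endpoint.

Fix $i\ne i'$. The expected fraction of satisfied edges equals the probability that independent random labels of $u_i$ and $u_{i'}$ have the same projection. If Case 3 occurs and $i,i'$ collide, both labels are drawn from lists with fewer than $M$ entries. They then have the same projection with probability at least $1/M^2$.

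Since the value is at most $\rho$, the event that Case 3 occurs and $i,i'$ collide has probability at most $M^2\rho$. A union bound over pairs gives $\ell^2M^2\rho=\delta/3$.

Averaging over step 1, the two probabilities differ by at most $\delta/2+\delta/3\le\delta$. ∎

### B.2. Proof of Lemma 5

Let $h=\sum_rw_r\phi_r$, and let $n\ge0$ be an integer. Select each set $r$ independently with probability $1-e^{-nw_r}$, and let $R$ be the union of the selected sets. For every $S$,

$$\Pr_R[S\cap R=\emptyset]=e^{-nh(S)}.$$

Averaging the hypothesis over $R$ gives $|\mathbb E_\mu e^{-nh}-\mathbb E_{\mu'}e^{-nh}|\le\delta$.

By the Weierstrass theorem in the variable $e^{-x}\in[0,1]$, some finite sum $\sum_nc_ne^{-nx}$ is within $\xi/3$ of $\psi(x)$ on $[0,\infty]$. Any $\delta>0$ with $\delta\sum_n|c_n|\le\xi/3$ now suffices. ∎

### B.3. Proof of Theorem 6

As in Pitt & Valiant (1988), we run the learner on simulated data and test its output.

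**Constants.** Put $\xi=(\Lambda^*-\beta)/5$. By compactness there is $\zeta\in(0,1)$ such that $|\Lambda(c,y)-\Lambda(c,y_i)|\le\xi$ for all $c$ and $i$, whenever $|y-y_i|\le4\zeta$.

For LT, put $\lambda=1$ and $g(\theta)=\theta$. For DIC and CIC, put $g(\theta)=1-e^{-\lambda\theta}$, where $\lambda\ge1$ is a power of two with $g(1)>\max_iy_i$. Choose dyadic $\theta_i\in(0,1)$ with $|g(\theta_i)-y_i|\le\zeta$, and let $\Theta=\{\theta_1,\dots,\theta_J\}$.

Choose $\delta\le\zeta/\lambda$ small enough that Lemma 5 applies to $\xi$ and each function $\Lambda(\cdot,y_i)$. Take $\ell,\nu,\rho$ from Lemma 4, then the alphabets from (LC1) or (LC2), and finally a sufficiently large $Q\ge\lambda^2/\zeta$. Put $k=Q\ell|A|+1$, using the larger of the values given by (LC1) and (LC2).

**The instance.** Construct the Label Cover instance of the input circuit or formula. Choose the audience just large enough to make up a fraction at least $1-\zeta$ of the nodes, so that $d=O(|U|)$. Let $\mu_i$ be the law of $S\cup\{o\}$ for $S\sim\mu_{\theta_i}$, and let $\mu$ be the average of the $\mu_i$.

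To generate a cascade, choose $i$ uniformly, draw its source set from $\mu_i$, and use the law in Section 4.2 with $N=N_{\theta_i}$. This requires no labeling. If some $\chi$ satisfies all edges, Lemma 4(a) shows that these are exactly the cascades of the network of $\chi$. The generator can then also report the exact influence.

For this network, every $S$ in the support of $\mu_i$ satisfies

$$|f(S)-y_i|\le4\zeta. \tag{1}$$

Indeed, each of the following four differences is at most $\zeta$:

- between $f(S)$ and the probability of reaching the audience, by the size of the audience;
- between that probability and $g(N_{\theta_i}/Q)$, since $|(1-\lambda/Q)^N-e^{-\lambda N/Q}|\le\lambda^2/Q$ for $N\le Q$;
- between $g(N_{\theta_i}/Q)$ and $g(\theta_i)$, since $g$ is $\lambda$-Lipschitz;
- between $g(\theta_i)$ and $y_i$, by the choice of $\theta_i$.

**The test.** Run the learner for its stated time, with the proposals specified below. Reject unless it returns a list with nonnegative weights. For the resulting $h$, consider

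$$\mathcal R(h)=\frac1J\sum_i\mathbb E_{\mu_i}\Lambda(h(S),y_i).$$

If the input is satisfiable, then (1) and the learner's guarantee give $\mathcal R(h)\le\beta+\xi$ with constant probability.

If it is unsatisfiable, Lemma 4(b) applies. It extends to all $r\subseteq V$: a set containing $o$ is always met, and for any other set only $r\cap X$ matters. By Lemma 5, every coverage function $h$ satisfies

$$\mathcal R(h)\ge\mathbb E_{\mu_1}\Big[\frac1J\sum_i\Lambda(h(S),y_i)\Big]-\xi\ge\Lambda^*-\xi=\beta+4\xi .$$

We can estimate $\mathcal R(h)$ to within $\xi$, with any constant confidence, by sampling. For this purpose each continuous function $\Lambda(\cdot,y_i)$ is replaced by a fixed finite table that approximates it to within $\xi/2$. A constant number of repetitions therefore decides satisfiability with bounded error.

**Part (a).** Use (LC1), and let $\Psi$ have $n$ inputs. The sampler for $q_j$ chooses $z\in\{0,1\}^n$ uniformly and builds the network of $\chi_z$. It samples the live edges and outputs the nodes that reach $j$ within the window. For CIC it uses the equivalent DIC network.

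All probabilities involved are dyadic, so this sampler is a circuit of size $|\Psi|^{O(1)}$. If $\Psi(z)=1$, the network of $\chi_z$ satisfies $p_j\le2^nq_j$ for every $j$. With $C=2^n$, the test takes time $2^{\kappa n}|\Psi|^{O(1)}$. Hence $s^*\le\kappa$.

**Parts (b) and (c).** Use (LC2) and uniform proposals. A formula of size $N$ gives $d\le N^{1+o(1)}$. The test takes polynomial time in (b), and time $2^{o(N)}$ in (c). ∎

### B.4. Proof of Corollary 7

For the first two items, take $\Lambda(c,y)=|\min\{c,1\}-y|^t$ with $t=2$ and $t=1$, respectively. This is at most $|c-y|^t$. With levels $\eta$ and $1-\eta$ we have $\Lambda^*=(1/2-\eta)^t$, which exceeds $\epsilon^t$ for small $\eta$.

For the third item, take

$$\Lambda(c,y)=\min\big\{1,\ \max\{0,\ |\ln(c/y)|-\ln\Gamma\}\big\},$$

with value $1$ at $c\in\{0,\infty\}$. The guarantee implies expected loss at most $1-\eta$. Use levels $y_i=(e\Gamma)^{-2i}$ and $J>1/\eta$. For each $c$, at most one level has loss below $1$. So $\Lambda^*\ge1-1/J>1-\eta$. ∎

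## C. Proofs for Time Complexity

### C.1. Proof of Theorem 8

Corollary 7 gives $\kappa(\epsilon)\ge s^*$. For the converse, fix $s>s^*$ and a rational $\xi\in(0,\epsilon^2/6]$.

**Generalization.** Draw $m=O(d/\xi^2)$ cascades, and label each one with $y=|I|/d$. Let $\langle\cdot,\cdot\rangle$ be the empirical mean of products, and put $\mathcal L(h)=\langle h-y,h-y\rangle$.

For a convex combination $h$ of basis functions, $(h-y)^2$ is a convex combination of the $4^d$ functions $(\phi_r-y)(\phi_{r'}-y)$. These take values in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $0.9$, $\mathcal L(h)$ is within $\xi$ of its expectation for all such $h$, including $f$.

Since $\mathbb E[y\mid S]=f(S)$, on this event

$$\|h-f\|_\mu^2\le\mathcal L(h)-\mathcal L(f)+2\xi. \tag{2}$$

**Iteration.** Start with $h=\phi_\emptyset$. The *score* of $r$ is $\langle h-y,\phi_r\rangle\in[-1,1]$. Call $r$ *useful* if its score is at most $\langle h-y,f\rangle+\xi$. Given a useful $r$, put $h'=(1-\xi)h+\xi\phi_r$. Then

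$$\mathcal L(h')\le\mathcal L(h)+2\xi\langle h-y,f-h\rangle+3\xi^2\le\mathcal L(h)-\xi\big(\mathcal L(h)-\mathcal L(f)\big)+3\xi^2 .$$

After $t_0=\lceil\xi^{-1}\ln(1/\xi)\rceil$ rounds, $\mathcal L(h)-\mathcal L(f)\le(1-\xi)^{t_0}+3\xi\le4\xi$. By (2), the error is at most $\epsilon$.

**Finding a useful set.** Since $f$ is the average of the $f_{p_j}$, some $p_j$ has mean score at most $\langle h-y,f\rangle$. Apply Markov's inequality to the score plus one. A draw from this $p_j$ is useful with probability at least $\xi/(2+\xi)\ge\xi/3$. A draw from $q_j$ is therefore useful with probability at least $\xi/(3C)$.

Put $n=\lceil\log_2(30Ct_0/\xi)\rceil$. For each node $j$, choose a fresh uniformly random affine map from $\mathbb F_2^n$ to the input bits of the sampler for $q_j$. Its $2^n$ values are uniform and pairwise independent. By Chebyshev's inequality, for the node above, none of them yields a useful set with probability at most $3C/(\xi2^n)\le1/(10t_0)$.

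We find a set of minimum score among these $d2^n$ candidates, and it is useful whenever any candidate is. For each $j$, the score is computed by a circuit with $n$ inputs and size polynomial in $d+L+n$. Scores are rationals with a common denominator of polynomial bit length. Binary search on the score, followed by fixing the input bits one at a time, finds a minimizer with polynomially many satisfiability calls. We amplify the calls so that all are correct with probability at least $0.9$.

The learner succeeds with probability at least $0.7$ and takes time $C^s(d+L+\log C)^{O(1)}$. Letting $s\to s^*$ proves $\kappa(\epsilon)\le s^*$. ∎

### C.2. Proof of Proposition 9

We may assume $\epsilon<1$. Put $t=\lceil2k/\epsilon\rceil$. Consider the monotone functions $g$ from sets of size at most $t+1$ to $[0,1]$ that satisfy $g(\emptyset)=0$ and

$$g(S\cup\{u\})+g(S\cup\{v\})\ge g(S\cup\{u,v\})+g(S) \tag{3}$$

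whenever $|S|<t$ and $u,v\notin S$ are distinct. They form a polytope described by $d^{O(1)}$ inequalities, and this polytope contains the restriction of $f$.

There are at most $(d+1)^k$ possible source sets. Discretizing the values on these sets and applying Hoeffding's inequality gives uniform convergence of the squared loss from $d^{O(1)}$ cascades. Least squares over the polytope is a convex quadratic program. So in polynomial time we find a feasible $g$ with $\|g-f\|_\mu\le\epsilon/2$, with probability at least $2/3$.

Define $h(S)=\min\{1,\,g(S)+|S|/t\}$ for $|S|\le t+1$, and $h(S)=1$ otherwise. This function is monotone, and equals $1$ whenever $|S|\ge t$. It therefore satisfies (3) when $|S|\ge t$. It also satisfies (3) when $|S|<t$, because adding a modular function and truncating a monotone function both preserve that inequality.

Hence $h$ is submodular on all of $2^V$. Finally, $\|h-f\|_\mu\le\|g-f\|_\mu+k/t\le\epsilon$. ∎
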